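# Matching Pursuit with Inexact Inner Loops: Partial Correction Can Be Slower Than None

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pursuit methods for big dictionaries often replace the least-squares fit on the selected atoms by a few iterative steps. We study the worst-case cost of this shortcut for unregularized least squares, unit-norm atoms and noiseless signals with coefficients of ℓ₁-norm at most one. In this setting, both exact fitting and plain matching pursuit converge at polynomial rates that do not depend on the dictionary. We show that three intermediate methods do not. First, Matching Pursuit LASSO (MPL) with λ = 0, its conjugate gradient inner loop and its relative-decrease stopping test has no uniform rate, for any tolerance in (0,1) and any batch size of at least two. Second, with a single gradient step as the inner loop and a fixed batch size, the worst-case squared residual of MPL after t iterations is of order 1/ln t, up to a factor ln ln t. Third, gradient pursuit needs exp(ε^(−Θ(1))) iterations in the worst case to reach squared residual ε, even for 5-sparse signals.**

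***Index Terms*—Sparse approximation, matching pursuit, gradient pursuit, conjugate gradient, big dictionary, lower bounds.**

## I. Introduction

Greedy methods represent a signal over a big dictionary by alternating two operations. They select atoms that correlate strongly with the residual, and they correct the coefficients of the selected atoms. Selection requires a pass over the whole dictionary, so the number of outer iterations is the main measure of cost.

We consider the classical setting in which the dictionary $A=[a_1,\dots,a_m]\in\mathbb R^{n\times m}$ and the signal $b$ satisfy

$$\|a_j\|=1\ \text{ for all } j,\qquad b=A\hat x,\qquad \|\hat x\|_1\le 1. \tag{1}$$

No restricted isometry property (RIP) is assumed. Let $E_t=\|b-Ax^t\|^2$ be the squared residual after $t$ outer iterations. A *uniform rate* is a bound on $E_t$ that tends to zero and holds for all instances of (1).

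### A. Existing Results for Exact Correction and No Correction

Orthogonal matching pursuit (OMP) [2] refits all selected atoms exactly, whereas matching pursuit (MP) [3] changes only one coefficient. DeVore and Temlyakov [4] proved $E_t\le t^{-1}$ for OMP and $E_t\le t^{-1/3}$ for MP. Livshitz and Temlyakov [5] showed that MP is indeed slower. The upper bound of Sil'nichenko [6] and the construction of Klusowski and Siegel [7] identify its exponent, which is about $0.182$ for the residual norm.

### B. Existing Results for Inexact Correction

Gradient pursuit (GP) was introduced by Blumensath and Davies [8] as a cheap approximation to OMP. It makes one steepest descent step on all selected coefficients. GP and its stagewise variants [9] converge linearly on each finite dictionary, with a factor that depends on the dictionary.

The Matching Pursuit LASSO (MPL) of Tan, Tsang and Wang [1] adds $\varrho$ atoms at a time. When its regularization parameter $\lambda$ is zero, it then runs conjugate gradients (CG) until the relative decrease falls below a tolerance. A related test is used in truncated Newton methods [10]. MPL converges without RIP when the subproblems are solved exactly [1, Theorem 2]. With the stopping test, it has a linear rate under RIP [1, Theorem 4]. The authors favour this test over schemes that make only one inner step.

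Inexact correction is also known to be harmless for CoSaMP under RIP [11], and for corrective Frank–Wolfe methods on polytopes under suitable progress conditions [12]. To our knowledge, no uniform rate has been proved or excluded for GP or for inexact MPL.

### C. Our Contributions

One might expect a partial correction to perform between MP and OMP. Under (1), in exact arithmetic and with $\lambda=0$, we show that it can be far worse than both.

- MPL with its CG inner loop has no uniform rate, for any tolerance in $(0,1)$ and any $\varrho\ge2$. Thus RIP cannot be removed from [1, Theorem 4], even at the price of an arbitrarily slow rate.
- One gradient step per iteration gives $E_t=O(\varrho\ln\ln t/\ln t)$. For the selection rule of MPL and fixed $\varrho$, this is sharp up to the factor $\ln\ln t$.
- GP obeys the same upper bound, and its worst-case error is at least a fixed negative power of $\ln t$.

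Section II defines the algorithms, Section III states the results, and Section IV concludes. The proofs are in the appendices.

## II. Pursuit with an Inexact Inner Loop

### A. Notation

Let $I$ be the set of selected atoms, called the working set. We write $r=b-Ax$ for the residual, $g=A_I^\top r$ for the negative gradient on $I$, and $F=A_IA_I^\top$. The *correlation* of an atom $a$ is $a^\top r$, and correlations are ranked by absolute value. Let $H_t=\sum_{s=1}^t1/s$.

A *gradient step* is the exact line search

$$x_I\leftarrow x_I+\gamma g,\qquad r\leftarrow r-\gamma Fr,\qquad \gamma=\frac{\|g\|^2}{\|A_Ig\|^2}\ge\frac1{|I|}. \tag{2}$$

It lowers $\|r\|^2$ by $\gamma\|g\|^2$, and the new gradient on $I$ is orthogonal to the old one.

### B. The Algorithms

All methods start from $x^0=0$ and $I=\emptyset$.

**MPL-CG** is Algorithm 2 of [1] with $\lambda=0$. It adds the $\varrho$ most correlated atoms outside $I$ and runs CG on $I$ from the current coefficients. Let $D_s$ be the decrease of $\|r\|^2$ in the first $s$ inner steps. The inner loop ends at an exact solution, or at the first $s$ with

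$$D_s-D_{s-1}\le\varepsilon_{\rm in}D_s. \tag{3}$$

This is test (22) of [1].

**MPL-1** selects atoms in the same way and makes one gradient step.

**GP** selects a most correlated atom of the whole dictionary, inserts it into $I$ if it is absent, and makes one gradient step.

If MPL solves its subproblems exactly, then $E_t=b^\top r\le\|A^\top r\|_\infty$. Hence $E_{t+1}\le E_t-E_t^2$ and $E_t\le1/t$, as in [4]. The slowdowns below are therefore caused by the inner loop.

## III. Performance Analysis

### A. Conjugate Gradients with the Relative-Decrease Test

**Theorem 1:** Let $\varepsilon_{\rm in}\in(0,1)$, $\varrho\ge2$ and $T\ge1$. There is an instance of (1) with $n\le14$ on which MPL with exact solves reaches zero residual in five iterations, while MPL-CG has

$$\|b-Ax^t\|\ge 1/120\qquad\text{for all }t\le T.$$

See Appendix A for the proof.

In this example, an early inner loop fits part of the signal with very large coefficients. Once the correct atom arrives, these coefficients have to be undone. However, (3) stops each later loop before it makes progress on them. The stalling orbit is a two-cycle of the kind studied by Forsythe [14], and we design it through the classical link between CG and orthogonal polynomials [15].

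### B. A Single Gradient Step

With only one inner step, the coefficients cannot become large, and a uniform rate follows.

**Theorem 2:** Under (1), MPL-1 satisfies

$$E_T\le \frac{2\varrho\,(1+\ln H_T)}{H_T}\qquad\text{for all }T\ge1. \tag{4}$$

GP satisfies (4) with $\varrho=1$. Conversely, for all $\varrho,T\ge1$, there is an instance of (1) with $n=2$ on which MPL-1 has $E_T\ge1/(200H_T)$.

Appendix B contains the proof. The upper bound tracks a norm of the coefficients, as in [4], but uses the ℓ₂-norm in place of the ℓ₁-norm.

### C. Gradient Pursuit

The lower bound in Theorem 2 exploits the fact that MPL must add new atoms even when they are useless. GP inserts an atom only when it is the best in the whole dictionary. This safeguard does not restore a polynomial rate.

**Theorem 3:** There are absolute constants $c,C>0$ with the following property. For every $T$, there is an instance of (1) with distinct atoms and $\|\hat x\|_0\le5$ on which GP, with ties resolved by lowest index, has

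$$E_t\ge c\,(\ln(t+2))^{-C}\qquad\text{for all }t\le T.$$

The proof occupies Appendix C. Together, Theorems 2 and 3 place the worst-case number of GP iterations needed for $E_t\le\varepsilon$ between $\exp(\Omega(\varepsilon^{-1/C}))$ and $\exp(O(\varepsilon^{-1}\ln(1/\varepsilon)))$ as $\varepsilon\to0$. MP needs at most $\lceil\varepsilon^{-3}\rceil$.

As in [5], [7], the dictionary is built along the run. The selected atoms are nearly parallel, and the zigzag of steepest descent [13] keeps the step size of order $1/|I|$. Each stage enlarges the working set from $N$ to about $N^{1.02}$ atoms and moves a constant fraction of the residual into a new direction. Only $O(\ln\ln t)$ stages occur in $t$ iterations.

## IV. Conclusion

Without RIP, the inner loop determines whether a pursuit method has a useful uniform rate. Exact correction and no correction give polynomial rates. One gradient step gives a logarithmic rate, and CG with test (3) gives none when $\varrho\ge2$.

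These are worst-case results for $\lambda=0$, and they are consistent with convergence on each fixed finite dictionary. The constants in Theorem 3 are far outside the practical range. We have not determined the best exponent $C$, the behaviour of MPL-CG for $\varrho=1$, or the rate of the proximal inner loop used when $\lambda>0$.

## Appendix A: Proof of Theorem 1

Let $\sigma$ be the measure that gives mass $\theta\|P_\theta r\|^2$ to each eigenvalue $\theta$ of $F$, where $P_\theta$ is the spectral projector. After $s$ CG steps the residual is $p_s(F)r$, where $p_s$ has degree at most $s$ and

$$p_s(0)=1,\qquad \int p_s(\theta)\theta^j\,d\sigma=0\quad(0\le j<s),\qquad D_s=\int\frac{1-p_s^2}{\theta}\,d\sigma. \tag{5}$$

A restart replaces $\sigma$ by $p_s^2\sigma$. The formulas remain meaningful when $\sigma$ has mass at zero. They depend continuously on the moments of $\sigma$ whenever it has at least $s$ positive support points. Rescaling $F$ does not change the residuals.

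**Lemma 1:** There are $\eta\in(0,1/2)$ and a measure $\sigma_*$ with support $\{0,\eta,1,1+\eta\}$ for which (3) fails at $s=1,2$, holds strictly at $s=3$, and $p_3^2\sigma_*=\sigma_*$.

*Proof:* Let $J$ be the $4\times4$ symmetric tridiagonal matrix with diagonal entries $(1+\eta)/2$ and off-diagonal entries $\chi,\eta,\chi$, where $\chi^2=(1-\eta^2)/4$. Its eigenvalues are $0,\eta,1,1+\eta$. Let $\sigma_*$ be its spectral measure at the first coordinate vector.

The elimination pivots of $J$ are $(1+\eta)/2,\ \eta,\ (1-\eta)/2,\ 0$. Since $D_s$ is the $(1,1)$ entry of the inverse of the leading $s\times s$ block, the first three decrements are

$$\frac2{1+\eta},\qquad\frac{1-\eta}{\eta(1+\eta)},\qquad\frac2{1+\eta}.$$

The ratios tested in (3) are therefore $1$, $\frac{1-\eta}{1+\eta}$ and $\frac{2\eta}{1+3\eta}$. For small $\eta$, the tolerance lies strictly between the last two.

The product of the three elimination multipliers is one. Hence $p_3(J)$ maps the first coordinate vector to the last, up to sign. Reversing the coordinates leaves $J$ unchanged, so these two vectors have the same spectral measure. □

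**The dictionary.** Put $(\theta_0,\dots,\theta_4)=(0,\eta,1,1+\eta,2\delta^2)$, where $\delta\to0$. Let $d=1$ if $\varrho=2$, and $d=2$ otherwise. Take unit vectors $f_0,\dots,f_4$ and $d$-dimensional spaces $U_1,\dots,U_4$, all mutually orthogonal.

For $1\le i\le4$, batch $i$ consists of the atoms

$$c_if_i+\sqrt{d\theta_i/4}\;v,\qquad c_i=\sqrt{1-d\theta_i/4}\ge1/2,$$

where $v$ ranges over $\varrho$ equally spaced unit vectors of $U_i$. This batch contributes $4c_i^2f_if_i^\top+\theta_iP_{U_i}$ to $4F/\varrho$.

Choose unit vectors $u_i\in U_i$, and set $a_0=(f_0+u_4)/\sqrt2$ and $e=(f_0-u_4)/\sqrt2$. Batch 5 consists of $\varrho$ copies of the unit vector $a$ proportional to $a_0+\delta\sum_{i=1}^3y_iu_i$. The $y_i$ are fixed below. All further atoms are copies of a unit vector orthogonal to everything above, and they have no effect. Let

$$b=a+\sum_{i=1}^4(6-i)f_i/c_i.$$

Since $c_if_i$ is the mean of batch $i$, this signal has a representation of ℓ₁-norm at most $57$.

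**Iterations 1 to 4.** Until it is selected, batch $i\le4$ has correlations $6-i+O(\delta)$, while the correlation of $a$ is at most one. So iteration $i$ selects batch $i$. Its measure has at most two support points, and (3) cannot hold at $s=1$. Each of these subproblems is therefore solved exactly. Afterwards

$$r=(a^\top f_0)f_0=(1+O(\delta^2))(a_0+e)/2.$$

**Iteration 5.** Batch 5 is selected, and an exact solve would give zero residual. On the invariant space spanned by $a_0,e,u_1,u_2,u_3$, we have $4F/\varrho=4aa^\top+\sum_{i=1}^4\theta_iu_iu_i^\top$. Its eigenvalues at $\delta=0$ are simple, and perturbation theory gives the following.

- The top eigenvalue $\theta_{\max}$ tends to $4$, and its mass tends to $1$.
- The lowest eigenvalue is $\delta^2+O(\delta^4)$. Its eigenvector tends to $e$, so its mass is $(m_0+o(1))\delta^2$ with $m_0=1/4$.
- For $i=1,2,3$, the eigenvector near $u_i$ is $u_i+4\delta y_ia_0/(\theta_i-4)+O(\delta^2)$. Its mass is $(m_i+o(1))\delta^2$ with $m_i=4\theta_iy_i^2/(4-\theta_i)^2$.

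Scale $\sigma_*$ so that its masses $w_0,\dots,w_3$ have $w_0=1/4$. Between two consecutive poles, choose a root $\gamma$ of $\sum_{i=0}^3w_i/(1-\gamma\theta_i)=0$. Put $p(\theta)=(1-\theta/4)(1-\gamma\theta)$, and choose the $y_i$ so that $m_i=w_i/p(\theta_i)^2$.

By (5), $p_2$ is determined by $p_2(0)=1$, $\int p_2\,d\sigma=0$ and $\delta^{-2}\int(1-\theta/\theta_{\max})p_2\,d\sigma=0$. The last two equations tend to

$$p_2(4)=0,\qquad\sum_{i=0}^3m_i(1-\theta_i/4)p_2(\theta_i)=0.$$

The limiting system is nonsingular and is solved by $p$. Hence $p_2\to p$, and similarly $p_1\to1-\theta/4$. Moreover, $\int p_s\,d\sigma=0$ gives $p_s(\theta_{\max})=O(\delta^2)$ for $s=1,2$.

Consequently $D_1$ and $D_2$ both tend to $1/4$, and (3) stops the loop after two steps. At this point $E_5\to1/4$, and the new measure divided by $\delta^2$ tends to $\sigma_*$.

**Later iterations.** By Lemma 1 and continuity, the next loop stops after three steps and lowers the error by $O(\delta^2)$. Its final measure divided by $\delta^2$ again tends to $\sigma_*$. By induction, $E_T\to1/4$ for every fixed $T\ge5$. Take $\delta$ small and divide $b$ by $57$. □

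## Appendix B: Proof of Theorem 2

**Upper bound.** Assume $E_T>0$. Consider the gradient step of iteration $t\le T$, and write $E=E_{t-1}$ and $\Delta=\gamma\|g\|^2\le E$. Under both selection rules, $I$ contains a most correlated atom. Thus $b^\top r\le\|g\|$ and

$$x_I^\top g=b^\top r-E\le\|g\|-E. \tag{6}$$

It follows that

$$\|x^t\|^2-\|x^{t-1}\|^2=2\gamma x_I^\top g+\gamma\Delta\le\gamma(2\|g\|-E)\le\frac{\Delta}{E}\le\ln\frac{E_{t-1}}{E_t}.$$

Since $E_0\le1$, we obtain $\|x^t\|^2\le\ln(1/E_T)$ for $t\le T$. Inequality (6) also gives $E\le(1+\|x^{t-1}\|)\|g\|$. With $\gamma\ge1/(\varrho t)$, this yields

$$\frac1{E_t}-\frac1{E_{t-1}}\ge\frac{\Delta}{E^2}\ge\frac1{2\varrho t\,(1+\ln(1/E_T))}.$$

Summing gives $E_T\le2\varrho(1+\ln(1/E_T))/H_T$. This implies (4) if $E_T\ge1/H_T$, and otherwise (4) is immediate.

**Lower bound.** Let $u,e$ be orthonormal, and put $\beta^2=1/(100H_T)$ and $c^2=1-\beta^2$. Take $\varrho$ copies each of $a_\pm=\beta e\pm cu$, and $\varrho T$ copies of $u$. The signal $b=\beta e+(\beta^2/c)u$ is a convex combination of $a_\pm$ and is orthogonal to $a_-$.

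The first two iterations select the copies of $a_+$ and then those of $a_-$. Each projects the residual orthogonally to the atom just selected. For $t\ge2$,

$$F/\varrho=M_tuu^\top+2\beta^2ee^\top,\qquad M_t=2c^2+t-2\ge t-1.$$

Write $r=\alpha u+Re$ before step $t$, and set $y_t=\frac12\ln\big(M_t\alpha^2/(2\beta^2R^2)\big)$. Then $y_2=0$. Orthogonality of successive gradients gives

$$y_{t+1}=-y_t+\tfrac12\ln(M_{t+1}/M_t).$$

The last term decreases with $t$, so $|y_t|\le\frac12\ln2$. Hence $\varrho\gamma\le(1+\exp(-2y_t))/M_t\le3/(t-1)$.

The first step multiplies $R$ by $1-2\beta^2$, and each later step multiplies it by $1-2\beta^2\varrho\gamma$. After $T$ steps, $R\ge\beta(1-8\beta^2H_T)\ge0.9\beta$. Thus $E_T\ge1/(200H_T)$. □

## Appendix C: Proof of Theorem 3

We first construct an infinite run in $\ell^2$, allowing repeated atoms and free choice among ties. Part E removes both allowances. The *duration* of a sequence of iterations is the sum of its step sizes.

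### A. Control of the Zigzag

Fix a unit vector $u$. Write $r=\alpha u+z$ and $a_j=c_ju+w_j$, with $z,w_j\perp u$. With sums over $I$, define

$$M=\sum c_j^2,\qquad \bar w=\frac1M\sum c_jw_j,\qquad \Lambda=\Big\|\sum w_jw_j^\top\Big\|,\qquad\tilde\alpha=\alpha+\bar w^\top z.$$

Then $g=\tilde\alpha\,(c_j)_{j\in I}+k$ is an orthogonal decomposition. Put

$$K=\|k\|=\min_{\alpha'}\|A_I^\top(\alpha'u+z)\|\le\sqrt\Lambda\,\|z\|,\qquad y=\ln\frac{\sqrt M|\tilde\alpha|}{K}. \tag{7}$$

A *pair* consists of two atoms $v\pm(cu+p)$, where $v,p\perp u$ and $0.9\le c\le1$. Their correlations are $v^\top z\pm(c\tilde\alpha+\pi)$, where $\pi=(p-c\bar w)^\top z$.

**Lemma 2:** Let $\eta$ be sufficiently small. Suppose that at each moment considered $|y|\le1$ and $(1+\Lambda)/M\le\eta$. Suppose also that $\|w_j-c_j\bar w\|\,\|z\|\le\sqrt\eta\,K$ for the atoms being inserted.

(a) A gradient step has $\gamma\le9/M$, reverses the sign of $\tilde\alpha$, and changes $y$ to $-y+O(\eta^2)$.

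(b) An insertion preserves the sign of $\tilde\alpha$ and changes $y$ by $O(\eta)$.

(c) Suppose that a pair has $v^\top z>0$ and $10|\pi|\le\min\{v^\top z,K/\sqrt M\}$. Then its more correlated member is the one with the sign of $\tilde\alpha$. If two consecutive iterations insert this member and then the other, the final value of $|y|$ is at most $\max\{|y|,0.6\}+O(\eta^2)$.

*Proof:* We have $\|A_Ig\|\ge M|\tilde\alpha|$ and $\|g\|^2=M\tilde\alpha^2+K^2$. Hence $\gamma\le(1+\exp(-2y))/M\le9/M$. A step changes $k$ by at most $\gamma\Lambda\|g\|=O(\eta K)$, and changes $z$ by $O(\eta\|z\|)$. Orthogonality of the gradients gives

$$M\tilde\alpha\tilde\alpha'=-k^\top k'=-KK'(1-O(\eta^2)),$$

which proves (a).

For an insertion, put $\zeta=(w_j-c_j\bar w)^\top z$. The least-squares update formulas are

$$M'=M+c_j^2,\qquad \bar w'=\bar w+\frac{c_j(w_j-c_j\bar w)}{M'},\qquad K'^2=K^2+\frac{M}{M'}\zeta^2.$$

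Thus $\tilde\alpha'=\tilde\alpha+c_j\zeta/M'$ and

$$y'-y=\frac{c_j^2}{2M}+\frac{c_j\zeta}{M\tilde\alpha}-\frac{\zeta^2}{2K^2}+O(\eta^2). \tag{8}$$

Each displayed term is $O(\eta)$, which proves (b).

In (c), $|c\tilde\alpha|>|\pi|$ gives the first claim. Let $s=\operatorname{sign}\tilde\alpha$, $q=v^\top z$ and $\bar K=K/\sqrt M$. The first insertion has $\zeta=q+s\pi$. The second has $\zeta/K=(q-s\pi)/K+O(\eta^{3/2})$ and occurs at $-y+O(\eta)$. By (a) and (8), the net change of $y$ is

$$\frac2{K^2}\Big[-c\bar Kq\sinh y+s\pi\,(c\bar K\cosh y-q)\Big]+O(\eta^2).$$

For $1/2\le|y|\le1$, the first term in brackets has magnitude at least $0.46\bar Kq$, and the second at most $0.26\bar Kq$. The change is therefore directed towards zero, up to $O(\eta^2)$. It is always $O(\eta)$, so (c) follows. □

### B. One Stage

A *group* is a collection of copies of one pair. To *wait* is to perform iterations that select the first copy of a most correlated atom, which may already be in $I$. To *load* a group is to select all its atoms in consecutive iterations, first copies first, always using the sign of $\tilde\alpha$. By Lemma 2, these signs alternate. We will verify that every such selection is greedy.

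A *checkpoint* with parameters $(N,\mu,R)$ is a state in which $I$ consists of $N$ atoms belonging to pairs and the following hold.

1. There are a unit vector $e\perp u$ and a space $D\perp\{u,e\}$ such that $F=Muu^\top+\mu ee^\top+F_D$. The operator $F_D$ acts on $D$ with eigenvalues in $[1,N^{0.03}]$.
2. $(\ln N)^{-1000}\le\mu\le(\ln N)^{-3}$, and $|a_j^\top e|\le N^{-1/2}/100$ for $j\in I$.
3. $r\in\operatorname{span}(u,e)\oplus D$, $R=e^\top r>0$, $\|r\|\le\exp(31)R$, and $|y|\le1-2N^{-1/2}$.

All asymptotic notation below refers to $N\to\infty$, uniformly over checkpoints.

**Lemma 3:** From a checkpoint with $N$ sufficiently large, one can add atoms and continue GP to a checkpoint containing all of them, with

$$N^+=N^{1.02+o(1)},\qquad R^+\ge10^{-6}R,\qquad D^+\supseteq D\oplus\operatorname{span}(e).$$

The new atoms are orthogonal to $D$ and satisfy $|a^\top e|\le2N^{-1/2}$. Throughout the stage, the largest correlation strictly exceeds

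$$|\alpha|+2(N^+)^{-1/2}|r^\top e^+|. \tag{9}$$

Quantity (9) bounds the correlation of every atom created in a later stage. Hence later stages do not disturb earlier ones.

### C. Proof of Lemma 3

**The new atoms.** Let $h$ be the largest even integer not exceeding $N^{1/100}$, and let $J=\{h^2+1,\dots,h^3\}$. Set

$$\ell=\lceil N/h^4\rceil,\quad \beta=N^{-1/2},\quad V=\beta R,\quad\omega^2=\frac1{\ell\ln N},\quad\nu=\frac{\mu}{10^4},\quad P=2\ell\sum_{i\in J}i\sim Nh^2.$$

Let $G$ be the tridiagonal matrix on $J$ with diagonal $1$ and off-diagonal $-1/4$. Its eigenvalues lie in $[1/2,3/2]$. Take vectors $v_i$, $i\in J$, with Gram matrix $\omega^2G$, and let $W$ be their span.

Put $\kappa_i=1$, except that $\kappa_{h^2+1}=5/4$. Define $\xi\in W$ by $v_i^\top\xi=\beta\kappa_i$. Then $\|\xi\|=O(h^{3/2}\beta/\omega)=o(1)$. Using new dimensions, place $W$ and unit vectors $e^\circ,e^+$ mutually orthogonal, and orthogonal to $u$ and $D$, so that

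$$e=\xi+\sqrt{1-\|\xi\|^2}\;e^\circ.$$

Define

$$p=\sqrt{\nu/P}\,(e^\circ-e^+),\qquad v_*=\frac\beta{10}e^\circ+\frac{5\nu\beta}{h}e^+.$$

Let the signs $s_i$ repeat the pattern $+,-,-,+$. Then $\sum_{i\in J}is_i=0$, and all partial sums are $O(h^3)$.

Group $i\in J$ consists of $i\ell$ copies of the pair $v_i\pm(cu+s_ip)$. Group $*$ consists of $Nh$ copies of $v_*\pm c_*u$. The numbers $c,c_*=1-O(\omega^2)$ normalize the atoms. Thus $N^+=N+P+2Nh\sim Nh^2$, and the claims about the new atoms hold.

**The schedule.** Write $q_i=v_i^\top r$, $X=r^\top e^\circ$ and $Y=r^\top e^+$. The stage has four phases.

1. Wait until the component of $r$ in $D$ has norm at most $V/100$.
2. For $i\in J$ in increasing order, wait until $\sum_{j<i}|q_j|\le V/100$, and then load group $i$.
3. Wait until the total duration of the stage reaches $1/(10\mu)$.
4. Load group $*$.

We argue by induction over the iterations, assuming that so far

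$$\text{duration}\le\frac1{5\mu},\qquad|y|\le1,\qquad \frac R2\le X\le2R,\qquad|Y|\le\frac R{10}. \tag{10}$$

Each bound will be recovered with room to spare. Note that $\|r\|=O(R)$ and $e^\top r=X+o(R)$.

**The zigzag persists.** Let $m_i$ and $m_*$ count the atoms in those pairs whose turn in a loading is complete. Call the other selected atoms of this stage *loose*. They are first copies or belong to the pair in progress, so there are $O(h^3)$ of them. The sign pattern gives $\sum_is_im_i=O(N/h)$. Hence

$$\Lambda=O(h^3),\qquad\|\bar w\|=O(\|p\|/h),\qquad |\alpha|=O(h^{3/2}V),\qquad K^2\ge\mu R^2/5.$$

The last inequality follows by keeping only the old atoms in (7). Thus Lemma 2 applies with $\eta=h^5/N$.

For every new pair, $|\pi|\le2.2R\sqrt{\nu/P}$. This is $o(V)$, and it is at most $K/(10\sqrt M)$. We show below that $v^\top z\ge V/25$ whenever a pair is being loaded, so part (c) applies. First copies are handled by part (b).

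By (2) and (10), there are at most $Nh^3$ iterations. The accumulated error in $y$ is $O(Nh^3\eta^2+h^3\eta)=o(N^{-1/2})$. Therefore $|y|\le1-N^{-1/2}$ throughout the stage.

**The remaining coordinates.** Summing over pairs, we find that a step changes $z$ by $-\gamma$ times

$$F_Dz+\mu(e^\top z)e+\sum_im_iq_iv_i+m_*(v_*^\top z)v_*+\big[\phi\nu(X-Y)+o(\mu R)\big](e^\circ-e^+)+\mathcal E. \tag{11}$$

Here $\phi=\sum_im_i/P$. The term $o(\mu R)$ comes from $c\alpha p\sum_is_im_i$, whose norm is $O(Rh^{-1/2})$. The loose atoms contribute $\mathcal E$, which is orthogonal to $D$ and has norm $O(h^3\omega^2R)=O(h^7R/N)$.

The component in $D$ contracts by a factor of at most $1-\gamma$ per step. Phase 1 therefore has duration $O(\ln N)$, and its stopping condition persists afterwards. From then on, old atoms have absolute correlation at most $|\alpha|+0.04V$.

The larger absolute correlation in a new pair is

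$$|\alpha|+|v^\top z|+o(V). \tag{12}$$

By (10), $v_*^\top z=\beta X/10+o(V)$ lies between $0.049V$ and $0.21V$. This proves the claim about (9).

**Phase 2 is short.** Put $d_j=\omega^2m_j$, so that $d_j=2j/\ln N$ for a completed group. By (11),

$$q'=q-\gamma G\operatorname{diag}(d_j)q+O(\gamma\mu V) \tag{13}$$

entrywise. The linear part of this map has nonnegative entries. Consequently $\Phi=\sum_j|q_j|/j$ satisfies

$$\Phi'\le\Phi-\frac\gamma3\sum_j\frac{d_j|q_j|}j+O(\gamma\mu V\ln N).$$

Initially $q=V\kappa$ and $\Phi=O(V\ln N)$. By (10), the error terms also total $O(V\ln N)$. During a wait in Phase 2, the subtracted term is at least $\gamma V/(150\ln N)$. These waits therefore have total duration $O(\ln^2N)$.

While group $i$ is loaded, $M=\Omega(\ell i^2)$, so its loading has duration $O(1/i)$. Altogether, Phases 1 and 2 have duration $O(\ln^2N)=o(1/\mu)$.

**The selections in Phase 2 are greedy.** Summing (13) gives

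$$q=V\kappa-G\psi+o(V) \tag{14}$$

entrywise. Here $\psi_j$ is the accumulated value of $\gamma d_jq_j$, which is zero until the loading of group $j$ begins.

The inverse of a leading block of $G$ is entrywise at least the identity and has row sums at most $2$. Suppose group $i$ is not the first and is about to be loaded. The entries of $G\psi$ before position $i$ then lie in $[0.98V,1.27V]$. Hence $0.98V\le\psi_{i-1}\le2.6V$, and

$$1.24V\le q_i\le1.7V,\qquad q_j=V+o(V)\ \ (j>i),\qquad|q_j|\le V/100\ \ (j<i).$$

These bounds also hold for the first group, by the choice of $\kappa$.

The loading has duration $O(1/i)$, and all $d_j\le2i/\ln N$ during it. By (13), it changes each $q_j$ by $o(V)$. By (12), group $i$ contains the most correlated atoms throughout its loading.

**Phase 3 transfers residual to $e^+$.** In Phases 1 to 3, (11) gives

$$X'-X=-\gamma\big[\mu X+\phi\nu(X-Y)+o(\mu R)\big],\qquad Y'-Y=\gamma\big[\phi\nu(X-Y)+o(\mu R)\big]. \tag{15}$$

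Initially $X=(1-o(1))R$ and $Y=0$. Thus $0.89R\le X\le R$ and $|Y|\le2\cdot10^{-5}R$ in these phases. Phase 3 has $\phi=1$ and duration $(1+o(1))/(10\mu)$, so it ends with $Y\ge8\cdot10^{-6}R$.

After Phase 2, the operator $\sum_im_iv_iv_i^\top$ is at least $h^2/\ln N$ on $W$. The other terms of (11) have $W$-component $O(Vh^{3/2}/\omega)$. From the end of Phase 3 onwards, the $W$-component of $r$ therefore has norm at most

$$O\big(R\exp(-h^2/\ln N)\big)+O\big(Vh^{-1/2}\omega^{-1}\ln N\big)=o(V/\omega).$$

In particular, every $q_j$ is $o(V)$.

**Phase 4.** By (12), group $*$ now contains the most correlated atoms. Since $M\sim Nh^2$, its loading has duration at most $(18+o(1))/h$. By (11), $X$ decreases at rate at most $(h/50)(X+o(R))$, and $Y$ changes in total by $o(R)$. Hence $X\ge0.55R$. This closes the induction on (10).

**The next checkpoint.** At the end, the terms of $F$ coupling $u$ to $p$ cancel because $\sum_iis_i=0$. The terms coupling $e^\circ$ to $e^+$ cancel because $2Nh(\beta/10)(5\nu\beta/h)=\nu$. So $F$ has the required block form, with

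$$D^+=D\oplus W\oplus\operatorname{span}(e^\circ),\qquad\mu^+=\nu+50\nu^2/h,$$

$$F_{D^+}=F_D+\mu ee^\top+\sum_im_iv_iv_i^\top+(\nu+h/50)\,e^\circ e^{\circ\top}.$$

The eigenvalues of $F_{D^+}$ lie between $1$ and $O(h^3)\le(N^+)^{0.03}$. The bounds on $\mu^+$ follow from $\mu^+\sim\mu/10^4$ and $\ln N^+\sim1.02\ln N$. Every selected atom has $e^+$-component $o((N^+)^{-1/2})$.

Finally, $R^+=Y\ge10^{-6}R$, $\|r\|\le1.1R$, and $|y|\le1-N^{-1/2}\le1-2(N^+)^{-1/2}$. □

### D. The First Checkpoint and the Rate

Let $N$ be a large multiple of four, and put $\beta=N^{-1/2}$ and $\mu=(\ln N)^{-3}$. Take orthonormal vectors $u,e,f_1,f_2$, and let $p=\sqrt\mu\,\beta e$. The two initial groups consist of $N/4$ copies each of the normalized pairs

$$2\beta f_1\pm(cu+p),\qquad 2\beta f_2\pm(cu-p).$$

Let $B=\exp(25)$ and $b=\alpha_0u+e+100Bf_1+Bf_2$. Choose $\alpha_0$ so that $b$ is orthogonal to the minus member of the first pair. The signal $b$ lies in the span of these four atoms.

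Select the atoms of the first group with alternating signs. The residual is always orthogonal to one member of the pair, so each step projects it orthogonally to the other. This multiplies $f_1^\top r$ by $1-8\beta^2$. After $N/2$ steps,

$$f_1^\top r=(100\exp(-4)+o(1))B\in(1.8B,1.9B),\qquad y=0.$$

These selections are greedy by (12), applied with $V=\beta$. Atoms of later stages have correlation at most $|\alpha|+2\beta|e^\top r|$, and $e^\top r=1+o(1)$.

Next, wait until $f_1^\top r\le\frac12f_2^\top r$, and load the second group. As long as $|y|\le1$, the following hold per unit duration:

- $f_1^\top r$ decays at relative rate $2$;
- $f_2^\top r$ decays at relative rate $0$ during the wait and at most $2$ during the loading, up to an additive error $O(1/N)$;
- $e^\top r$ changes by $O(\sqrt\mu)$.

The wait thus has duration at most $1$, and the loading at most $10$. Throughout, $f_2^\top r\ge20$ and $K\ge\sqrt2\,f_1^\top r=\Omega(1)$. Also $\Lambda=O(1)$ and $\pi=o(\beta)$.

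Lemma 2 therefore applies with $\eta=O(1/N)$ for these $O(N)$ iterations, and gives $|y|\le0.6+o(1)$. During the loading, $f_2^\top r\ge(2-o(1))f_1^\top r$, so its selections are greedy. We reach a checkpoint with $D=\operatorname{span}(f_1,f_2)$, $F_D=2P_D$ and $R=1+o(1)$.

Fix $N=N_0$ sufficiently large and apply Lemma 3 repeatedly. If iteration $t$ lies in the stage starting at checkpoint $j$, then $t\ge N_j$ and $\ln N_j\ge1.019^j$. Since the residual norm never increases,

$$\sqrt{E_t}\ge R_{j+1}\ge10^{-6(j+1)}R_0\ge10^{-6}R_0(\ln t)^{-735}.$$

Before the first checkpoint, $\sqrt{E_t}\ge R_0$. The representation of $b$ has an ℓ₁-norm depending only on $N_0$, so normalizing it costs an absolute factor.

### E. Removing Repetitions and Free Tie-Breaking

Keep enough complete stages to cover $T$ iterations, and discard the rest. The dictionary is now finite, and the schedule allows only finitely many runs.

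Add a new orthogonal atom $e_\infty$, and add a small positive multiple of it to $b$. We choose this multiple below every maximal correlation in these runs. Then $e_\infty$ is never selected, $e_\infty^\top r$ is a positive constant, and $b$ is 5-sparse.

Consider a copy $a$, other than a first copy, at the iteration when it is loaded. Call an earlier iteration *relevant* if $a$ attained the maximal absolute correlation there. We need two facts.

First, $a^\top r>0$ at the current iteration and at all relevant ones. It suffices to check $v^\top z>0$. This was shown above, except during the wait just before a group $i\in J$ is loaded. In that wait, the restriction of (13) to completed groups has row sums at most one. Thus $|q_j|\le2V$ for $j<i$. By (14), $\psi_{i-1}\ge-2.1V$, and so $q_i>0$.

Second, there is a vector $d_0\perp\{a,e_\infty\}$ such that $d_0^\top r$ is strictly larger now than at every relevant iteration.

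- For a group $i\in J$, take $d_0=-(e^\circ+e^+)$. The value increases strictly by (15).
- For group $*$, take $d_0=e^+-(50\nu/h)e^\circ$. By (11), the value is $o(R)$ in Phases 1 and 2, increases strictly afterwards, and is $\Omega(R)$ in Phase 4.
- For the second initial group, take $d_0=-f_1$.
- For the first initial group, take $d_0=2\beta a-f_1$. At the iterations in question, the value is $-(1-8\beta^2)f_1^\top r$.

Adding a multiple of $e_\infty$ to $d_0$ gives $d\perp a$ with $d^\top r<0$ at all relevant iterations and $d^\top r>0$ now. Scale $d$ so that its present value exceeds that of the vectors assigned to all earlier copies of $a$. Replace this copy by $(a+\delta d)/\|a+\delta d\|$. First copies are left unchanged.

We make these choices in the order of the run, using a common parameter $\delta$. For prescribed selections, all residuals and correlations are analytic in $\delta$ near zero. At a waiting step, the lowest-index maximizer among the first copies and the copies already loaded is therefore the same for all small $\delta>0$. It is also a maximizer at $\delta=0$, so we follow the corresponding choice in the schedule.

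A copy loaded later cannot win at such a step. Either it is strictly suboptimal at $\delta=0$, or it loses to its first copy at first order in $\delta$. In the same way, the scheduled atom is the unique maximizer at each loading step.

There are finitely many iterations, so one small $\delta>0$ works for all of them. The atoms are now distinct, and the residuals are arbitrarily close to those of the unperturbed run. The bound of Part D proves Theorem 3. □
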